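# A Short Convergence Proof for Newton's Method in Impulse Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase schemes for impulse noise removal solve a scalar nonlinear equation at each pixel being restored. For the potential $|t|^\alpha$ with $1<\alpha\le 2$, the derivative of the equation may blow up at four known points. Chan, Ho and Nikolova gave an explicit initial guess from which Newton's method converges whenever the root is not one of these points. We reprove their theorem using only the triangle inequality and the first derivative, with no case analysis. Let $r>0$ be the distance from the root to the nearest of the four points. We show that Newton's method converges from every point at distance less than $r$ from the root, and that the error, measured in units of $r$, is at most the square of the previous one at every step. The initial guess of Chan, Ho and Nikolova is such a point.

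## 1 Introduction

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase schemes of [4, 5] flag the suspicious pixels with a median-type filter and then recompute them by the variational method of Nikolova [10]. The second phase reduces to many scalar equations. For the potential $|t|^\alpha$ with $1<\alpha<2$, these equations have points of infinite slope, so Newton's method must be started with care.

Chan, Ho and Nikolova [3] found an explicit initial guess and proved convergence from it for $1<\alpha\le2$. Their proof uses the second and third derivatives and an auxiliary comparison function. It splits according to the sign of the second derivative at the root, and treats separately the iterates that overshoot. It is written out for one position of the root among the singular points, and the other positions are sketched or left to analogy. We know of no other proof of their theorem. Later work on this restoration problem [1, 2, 7] changes the functional and the solver. Kohr [8, Lemma 3.9] analyzes Newton's method for an equation with a single fractional power, using concavity, which can fail when there are several singular points.

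In this paper we replace the case analysis by one estimate, which compares the derivative at two points term by term. It covers all positions of the root at once, and it also gives quadratic convergence from the first step. The initial guess is that of [3], and we start from the same standard error identity. Bounding ratios of derivatives is a familiar idea in the theories of self-concordant functions [9] and of stable Hessians [6]. The error recursion we obtain is the one known from Newton's iteration for a reciprocal. No result from any of these sources is used in our proofs.

We recall the equation and the initial guess in §2 and prove convergence in §3. A bound on the number of iterations follows in §4, and §5 concludes.

## 2 Review of the Equation and the Initial Guess

Throughout, $1<\alpha\le2$ and $\beta>0$, as in [3]. One relaxation step of [10] finds the correction $z$ to a single pixel by minimizing

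$$|z|+\beta\sum_{j=1}^4|z-d_j|^\alpha .$$

The numbers $d_1\le d_2\le d_3\le d_4$ come from the four neighboring pixels. We call them *nodes*; they need not be distinct. Either the minimizer is $0$, or it solves

$$H(z)\equiv-\sigma+\alpha\beta\sum_{j=1}^4\operatorname{sgn}(z-d_j)\,|z-d_j|^{\alpha-1}=0 \tag{1}$$

with a known sign $\sigma=\pm1$. Our proofs allow any real $\sigma$.

The function $H$ is continuous, strictly increasing and onto $\mathbb R$, so it has a unique root $z^*$. Away from the nodes,

$$H'(z)=\alpha(\alpha-1)\beta\sum_{j=1}^4|z-d_j|^{\alpha-2}>0. \tag{2}$$

If $z^*$ is a node, it is found by evaluating $H$ at the nodes. **From now on we assume that $z^*$ is not a node.** Let $d$ be a node nearest to $z^*$, and put $r=|z^*-d|>0$. The initial guess of [3] is

$$z^{(0)}=d-\operatorname{sgn}(H(d))\,\varepsilon,\qquad \varepsilon=\left[\frac{|H(d)|}{4\alpha\beta}\right]^{\frac1{\alpha-1}}. \tag{3}$$

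Since $H$ is increasing, $z^{(0)}$ is obtained by moving a distance $\varepsilon$ from $d$ towards $z^*$. The node $d$ can be found without knowing $z^*$; see the algorithm at the end of §3.

## 3 Convergence of Newton's Method

Both proofs below rest on the triangle inequality

$$|t-d_j|\ \ge\ r-|t-z^*|,\qquad t\in\mathbb R,\quad 1\le j\le4. \tag{4}$$

We first locate the initial guess.

**Lemma 1.** *We have $4^{-1/(\alpha-1)}\,r\le\varepsilon\le r$. Hence the point (3) satisfies $|z^{(0)}-z^*|=r-\varepsilon<r$.*

*Proof.* For $t$ strictly between $d$ and $z^*$, inequality (4) reads $|t-d_j|\ge|t-d|$. So the largest of the four terms in (2) is the one belonging to $d$, and

$$\alpha(\alpha-1)\beta\,|t-d|^{\alpha-2}\ \le\ H'(t)\ \le\ 4\alpha(\alpha-1)\beta\,|t-d|^{\alpha-2}.$$

Integrating between $d$ and $z^*$ gives $\alpha\beta r^{\alpha-1}\le|H(d)|\le4\alpha\beta r^{\alpha-1}$. By (3), this is the claim. $\square$

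**Theorem 2.** *Let $1<\alpha\le2$ and $\beta>0$, and suppose that the root $z^*$ of (1) is at distance $r>0$ from the nearest node. If $\theta_0=|z^{(0)}-z^*|/r<1$, then the Newton iterates*

$$z^{(n+1)}=z^{(n)}-\frac{H(z^{(n)})}{H'(z^{(n)})}$$

*are well defined, and $\theta_n=|z^{(n)}-z^*|/r$ satisfies $\theta_{n+1}\le\theta_n^2$ for all $n\ge0$. In particular, Newton's method converges to $z^*$ from the initial guess (3).*

*Proof.* Suppose that $z=z^{(n)}$ is defined and that $\theta=\theta_n<1$. No node lies on the closed segment joining $z$ and $z^*$. The mean value theorem gives a point $t$ on this segment with $H(z)=H'(t)(z-z^*)$, so

$$z^{(n+1)}-z^*=\left(1-\frac{H'(t)}{H'(z)}\right)(z-z^*). \tag{5}$$

By (4), for every $j$,

$$|z-t|=\theta r-|t-z^*|\ \le\ \theta\,\bigl(r-|t-z^*|\bigr)\ \le\ \theta\,|t-d_j|.$$

Thus $|z-d_j|/|t-d_j|$ lies in $[1-\theta,1+\theta]$. Raising a positive number to the power $2-\alpha\in[0,1)$ gives a value between that number and $1$. Therefore

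$$(1-\theta)\,|z-d_j|^{\alpha-2}\ \le\ |t-d_j|^{\alpha-2}\ \le\ (1+\theta)\,|z-d_j|^{\alpha-2}.$$

Summing over $j$ gives $|1-H'(t)/H'(z)|\le\theta$, and (5) yields $\theta_{n+1}\le\theta_n^2<1$. By induction, all iterates are defined and $\theta_n\le\theta_0^{2^n}\to0$. The guess (3) has $\theta_0<1$ by Lemma 1. $\square$

Theorem 2 of [3] is the case $\sigma=1$ and $d_2<z^*<(d_2+d_3)/2$, in which $d=d_2$ and $z^{(0)}=d_2+\varepsilon$. Lemma 1 of [3], which states that $H(d_2+\varepsilon)\le0$, is the inequality $\varepsilon\le r$ in that case. The proof above makes no reference to the interval containing $z^*$ or to the value of $\sigma$. It therefore also covers every other case of Algorithm B in [3], which can be restated as follows.

**Algorithm (Newton's solver of [3])**

1. Evaluate $H$ at the nodes. If one of the values is zero, return that node.
2. If $H(d_1)>0$, set $d=d_1$. If $H(d_4)<0$, set $d=d_4$. Otherwise find $j$ with $H(d_j)<0<H(d_{j+1})$, and set
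$$d=\begin{cases}d_j,&\text{if } H\bigl(\tfrac{d_j+d_{j+1}}2\bigr)\ge0,\\[1mm] d_{j+1},&\text{otherwise.}\end{cases}$$
3. Run Newton's method from the point (3).

Because $H$ is increasing, Step 2 selects a node nearest to $z^*$. So Theorem 2 applies whenever Step 3 is reached.

## 4 Iteration Counts

Convergence needed only $0<\varepsilon\le r$. The lower bound in Lemma 1 controls the number of steps.

**Corollary 3.** *Under the assumptions of Theorem 2, start from (3), and let $0<\eta<1$. Then $|z^{(n)}-z^*|\le\eta r$ for every integer $n\ge0$ with*

$$n\ \ge\ \frac{2}{\alpha-1}+\log_2\ln\frac1\eta .$$

*Proof.* By Lemma 1, $\theta_0\le1-2^{-2/(\alpha-1)}\le\exp\bigl(-2^{-2/(\alpha-1)}\bigr)$. Hence

$$\theta_n\le\theta_0^{2^n}\le\exp\bigl(-2^{\,n-2/(\alpha-1)}\bigr)\le\eta. \qquad\square$$

This number of steps does not depend on $\beta$, $\sigma$ or the nodes. For example, if $r\le255$, the bound guarantees an absolute error of at most $5\times10^{-4}$ after $11$, $14$ and $24$ steps for $\alpha=1.3$, $1.2$ and $1.1$ respectively. At this tolerance, the largest counts reported in [3, Table 1] are $5$, $6$ and $9$. We have run no new experiments.

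## 5 Conclusions

For the potential $|t|^\alpha$ with $1<\alpha\le2$, and a root that is not a node, the convergence theorem of Chan, Ho and Nikolova follows from two facts. Their initial guess is closer to the root than any node is. From every such point, a Newton step at least squares the error measured in units of the distance from the root to the nearest node. Both facts come from inequality (4) and the formula for $H'$. The other edge-preserving potentials listed in [3] are not covered by the theorem there, and we have not treated them.

## References

[1] J.-F. Cai, R. H. Chan, and C. Di Fiore, "Minimization of a detail-preserving regularization functional for impulse noise removal," *Journal of Mathematical Imaging and Vision*, 29 (2007), pp. 79–91.

[2] R. H. Chan, C.-W. Ho, C.-Y. Leung, and M. Nikolova, "Minimization of detail-preserving regularization functional by Newton's method with continuation," *Proceedings of the IEEE International Conference on Image Processing*, vol. 1, 2005.

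[3] R. H. Chan, C.-W. Ho, and M. Nikolova, "Convergence of Newton's method for a minimization problem in impulse noise removal," *Journal of Computational Mathematics*, 22 (2004), pp. 168–177.

[4] R. H. Chan, C.-W. Ho, and M. Nikolova, "Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization," *IEEE Transactions on Image Processing*, 14 (2005), pp. 1479–1485.

[5] R. H. Chan, C. Hu, and M. Nikolova, "An iterative procedure for removing random-valued impulse noise," *IEEE Signal Processing Letters*, 11 (2004), pp. 921–924.

[6] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413, 2018.

[7] J. Ke, "Computationally iterative methods for salt-and-pepper denoising," arXiv:2504.09408, 2025.

[8] H. Kohr, "Total variation regularization with variable Lebesgue prior," arXiv:1702.08807, 2017.

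[9] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, Philadelphia: SIAM, 1994.

[10] M. Nikolova, "A variational approach to remove outliers and impulse noise," *Journal of Mathematical Imaging and Vision*, 20 (2004), pp. 99–120.
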